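# Sharp Sampling Exponents for the Residual Energy in Kronecker-Structured Subspace Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many entries are needed to estimate the energy of an order-$d$ tensor outside a known Kronecker-structured (KS) subspace whose factors have dimension at most $n$. The bounds of Jindal and Nokleby for this task use more entries than the dimension of the subspace, which can be $n^d$. We show how far this number can be reduced when the observer chooses the entries and the signal has a flat residual, with a sufficiently large constant flatness parameter. In the worst case over subspaces, every fixed approximation factor $C>1$ takes $n^{\Theta(\sqrt d)}$ entries, with or without adaptivity. For fixed $d$ and all but finitely many $C$, the adaptive complexity is $n^{k/2}$ up to a factor $O(\sqrt{\log n})$. Here $k\ge2$ is the least order at which inclusion–exclusion approximates the size of a union of $d$ sets within a factor $C$. For matrices, $\Theta(n_1+n_2)$ adaptively chosen entries are necessary and sufficient.

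## I. Introduction

A matched subspace detector compares the energy of a signal outside a known subspace with a threshold [2]. Balzano, Recht and Nowak [3] showed that, under incoherence conditions, this residual energy can be estimated from a number of entries slightly above the dimension of the subspace. Li, Liu and Sun [4] obtained similar bounds for a tubal tensor model. Jindal and Nokleby [1] considered a Kronecker product of subspaces of dimensions $n_1,\dots,n_d$. For matrices, their bounds use at least $n_1$ rows and $n_2$ columns, and they indicate an extension to higher orders. The number of entries is then at least $N=n_1\cdots n_d$, as it is for the vectorized signal.

Sampling algorithms for Kronecker regression [5], [6] also read at least $N$ entries, since they fit $N$ coefficients. Estimating the residual can be cheaper than fitting. For isotropic designs with suitable moments, Dicker [7] and Kong and Valiant [8] estimate the unexplained variance from $O(\sqrt N)$ samples, with an error proportional to the total signal energy. When all $n_i=n$, each of these approaches uses $n^{\Omega(d)}$ entries.

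In this work we allow the observer to choose the entries, and we ask for an estimate within a fixed factor $C>1$. We assume that the residual is flat in the sense of Section II, with a sufficiently large constant parameter. In the worst case over KS subspaces with all $n_i\le n$, we prove the following.

- The number of entries needed is $n^{\Theta(\sqrt d)}$, uniformly over $n,d\ge2$.
- For fixed $d$ and adaptive sampling, the exponent of $n$ is a step function of $C$. We determine it everywhere except at its jumps. For $d=4$ it equals $1$ for $C>3/2$, equals $3/2$ for $8/7<C<3/2$, and equals $2$ for $C<8/7$.
- For matrices, $O(n_1+n_2)$ entries read in two rounds suffice, and this is optimal.

The upper bounds hold for every KS subspace, whatever its coherence. Unlike [1], they use sampling patterns designed from the subspace. The lower bounds hold for every sampling scheme, on explicit subspaces of coherence one. For fixed $d$ and polynomial ambient dimensions, the exponents above $1$ are also attained by the Gaussian random subspaces used in the experiments of [1].

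The residual energy can be written as the measure of a union of $d$ sets, which connects the problem to the approximate inclusion–exclusion of Linial and Nisan [9]. Nadimpalli and Patel [10] used that theory for nonadaptive tolerant junta testing. Gao and Gao [11] showed that estimating a union takes $2^{\Theta(\sqrt d)}$ adaptive queries when each query returns the size of one intersection. Their lower bound does not cover an observer who sees tensor entries. We show that, for $k\ge2$, a $k$-fold intersection can be estimated from about $n^{k/2}$ entries. We also construct signals that agree on all lower-order intersections and cannot be told apart from substantially fewer entries.

Several of our tools are borrowed. The estimator combines volume sampling [12], [13] with an importance sampling step like that of Bravyi et al. [14], or with a quadratic statistic as in [7], [8]. The explicit factor subspace is the one behind the Forrelation problem, and Lemma 5 is a variant of the Gaussian distinguishing bound of Aaronson and Ambainis [15] in which both laws may be strongly correlated. Its proof follows the second-derivative method of [16], [17], with a Gaussian analogue of Tal's level-two bound for decision trees [18].

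Section II defines the model, and Section III gives the general upper and lower bounds. Section IV derives the exponents, Section V applies them to detection, and Section VI concludes. The lemmas are proved in the appendices.

***Mathematical Notation:*** Inner products and norms of arrays are averaged, so $\|Y\|^2$ is the mean of the squared entries of $Y$. The largest absolute entry is $\|Y\|_\infty$. A mode-$i$ fiber is obtained by fixing all indices except the $i$th. We write $[d]=\{1,\dots,d\}$, $n_S=\prod_{i\in S}n_i$ and $n_{\max}=\max_i n_i$. Logarithms are natural.

## II. Model Definition

Let $d\ge2$, let $Y\in\mathbb R^{m_1\times\cdots\times m_d}$, and put $M=\prod_i m_i$. Let $\mathcal A_i\subset\mathbb R^{m_i}$ be a subspace of dimension $1\le n_i<m_i$. The KS subspace is $\mathcal D=\mathcal A_1\otimes\cdots\otimes\mathcal A_d$. Let $U_i$ be the orthogonal projection onto $\mathcal A_i$ and let $Q_i=I-U_i$. Both act on tensors along mode $i$. The coherence of $\mathcal A_i$ is $(m_i/n_i)\max_xU_i(x,x)$, and the *residual energy* is
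$$\mathcal E(Y)=\|Y-U_1\cdots U_dY\|^2 .$$

For $T\subseteq[d]$ put $\Pi_T=\prod_{i\in T}Q_i\prod_{i\notin T}U_i$. These projections are mutually orthogonal and sum to the identity. With $e_T=\|\Pi_TY\|^2$ we obtain
$$\mathcal E(Y)=\sum_{T\ne\emptyset}e_T,\qquad \theta_S:=\Big\|\prod_{i\in S}Q_i\,Y\Big\|^2=\sum_{T\supseteq S}e_T. \tag{1}$$
Thus $\mathcal E(Y)$ is the $e$-measure of the union of the $d$ sets $\{T:i\in T\}$, and the $\theta_S$ are the measures of their intersections.

Call a family $\mathcal F$ of nonempty subsets of $[d]$ *admissible* if it contains the singletons and is closed under taking nonempty subsets. Let $\rho(\mathcal F)$ be the least $\rho$ for which some real coefficients $c=(c_S)_{S\in\mathcal F}$ satisfy
$$1\le\sum_{S\in\mathcal F,\ S\subseteq T}c_S\le\rho\qquad\text{for all nonempty }T\subseteq[d]. \tag{2}$$
By (1), such coefficients give
$$\mathcal E(Y)\le\sum_Sc_S\theta_S\le\rho\,\mathcal E(Y). \tag{3}$$

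Write $|c|_1=\sum_S|c_S|$. Let $\mathcal F_k$ consist of the nonempty sets of size at most $k$, and put $\rho_k=\rho(\mathcal F_k)$. Averaging over permutations of $[d]$ shows that $\rho_k$ is the least $\rho$ for which a polynomial $p$ of degree at most $k$ satisfies
$$p(0)=0,\qquad 1\le p(t)\le\rho\quad(t=1,\dots,d). \tag{4}$$
The next lemma collects standard facts, going back to [9], [19].

**Lemma 1.**

(a) *$\rho_1=d$, $\ \rho_{d-1}=2^{d-1}/(2^{d-1}-1)$, and $\rho_d=1$.*

(b) *$\rho_k\ge d/k^2-1$.*

(c) *If $0<\beta\le1/2$ and $k=\lceil\sqrt{d/\beta}\,\rceil$, then some $c$ on $\mathcal F_k$ satisfies (2) with $\rho=(1+\beta)/(1-\beta)$ and $|c|_1\le2\cdot7^k$.*

*Proof.* See Appendix B.

### A. Missing Signals

A residual concentrated on one entry cannot be found by sampling, so some flatness is necessary. For $\mu\ge1$, call $Y$ *$\mu$-flat* if
$$\|Y-X\|_\infty^2\le\mu\,\mathcal E(Y)\quad\text{for some }X\in\mathcal D .$$
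This holds whenever the residual $R=Y-U_1\cdots U_dY$ has coherence $\|R\|_\infty^2/\|R\|^2\le\mu$, which is the condition in [3]. The component of $Y$ inside $\mathcal D$ may be arbitrarily large. Call $Y$ *$\mu$-bounded* if one can take $X=0$.

An estimator is a measurable randomized procedure that knows the subspaces and reads entries of $Y$. All other entries are missing. It may choose positions adaptively, and it is *nonadaptive* if it chooses them before seeing any value. It is a *$C$-estimator* for a class of signals if its output satisfies
$$\mathbb P\big[\mathcal E(Y)\le\widehat{\mathcal E}\le C\,\mathcal E(Y)\big]\ge2/3$$
for every $Y$ in the class. We count only the entries read, and not computation.

## III. Main Results

**Theorem 1.** *Let $c$ satisfy (2) and be supported on sets with $|S|\le k$ and $n_S\le\Lambda$. Let $C>\rho$, and put $\epsilon=(C-\rho)/(C+1)$ and $\kappa=6^k|c|_1^2\mu^2/\epsilon^2$. Every KS subspace with factor dimensions $n_1,\dots,n_d$ has*

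(a) *a two-round $C$-estimator for $\mu$-flat signals that reads $O(\kappa(\sqrt\Lambda+n_{\max}))$ entries;*

(b) *a nonadaptive $C$-estimator for $\mu$-flat signals that reads $O(\kappa\sqrt{\Lambda n_{\max}})$ entries;*

(c) *a nonadaptive $C$-estimator for $\mu$-bounded signals that reads $O(\kappa\sqrt\Lambda)$ entries.*

*The implied constants are absolute.*

By (3), it is enough to estimate the $\theta_S$. We first restrict $Y$ to a random block and then read a small part of that block.

Let the columns of $A_i$ be a basis of $\mathcal A_i$ with $A_i^TA_i=I$, and put $\ell_i=\min(2n_i,m_i)$. For $i\in S$, draw a set $\Omega_i$ of $\ell_i$ rows with probability proportional to $\det(A_{i,\Omega_i}^TA_{i,\Omega_i})$. Let $\widehat Q_i$ be the projection of $\mathbb R^{\Omega_i}$ onto the orthogonal complement of the range of $A_{i,\Omega_i}$. For $i\notin S$, draw a single uniform index. All draws are independent. Let $W$ be the resulting block of $Y$, which has $K=\prod_{i\in S}\ell_i$ entries, and put
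$$\vartheta=\Big\|\prod_{i\in S}\widehat Q_i\,W\Big\|^2 .$$

**Lemma 2.** *We have $\theta_S=\lambda_S\,\mathbb E\vartheta$, where $\lambda_S=\prod_{i\in S}\frac{\ell_i(m_i-n_i)}{m_i(\ell_i-n_i)}\le2^{|S|}$.*

**Lemma 3.** *Suppose $\|Y-X\|_\infty\le b$ for some $X\in\mathcal D$. For every fixed block, $\vartheta$ has an unbiased estimate with second moment at most $2b^4$ that uses at most*

(a) *$2\sqrt K+4n_{\max}$ entries, read in two rounds; or*

(b) *$4\sqrt{2Kn_{\max}}$ entries, read nonadaptively; or*

(c) *$4\sqrt K$ entries, read nonadaptively, provided that $X=0$.*

*The estimates do not use $X$ or $b$.*

*Proof of Theorem 1.* Draw $S$ with probability $|c_S|/|c|_1$ and draw its block. Multiply the estimate of Lemma 3 by $|c|_1\operatorname{sgn}(c_S)\lambda_S$. By Lemma 2, the result has mean $\sum_Sc_S\theta_S$. Since we may take $b^2=\mu\mathcal E(Y)$, its second moment is at most $2\cdot4^k|c|_1^2\mu^2\mathcal E(Y)^2$.

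Average $\lceil6\cdot4^k|c|_1^2\mu^2/\epsilon^2\rceil$ independent copies, run in parallel. By Chebyshev's inequality and (3), the average lies between $(1-\epsilon)\mathcal E(Y)$ and $(\rho+\epsilon)\mathcal E(Y)$ with probability at least $2/3$. Divide by $1-\epsilon$, and note that $(\rho+\epsilon)/(1-\epsilon)=C$. The entry counts follow from $K\le2^k\Lambda$ and $4\sqrt2<6$. ∎

We next show that improving on the factor $\rho(\mathcal F)$ is expensive for every estimator. Define
$$E_i=\frac{m_i}{n_i}U_i-I,\qquad E_S=\prod_{i\in S}E_i,\qquad \delta(\mathcal F)=\max_{x,y}\sum_{\emptyset\ne S\notin\mathcal F}|E_S(x,y)| .$$
Here $E_S$ is an $M\times M$ matrix, and $x,y$ range over positions in the tensor.

**Theorem 2.** *For $1\le C<\rho$ there are positive constants $\mu_0,N_0,\gamma$, depending only on $C$ and $\rho$, with the following property. Let $\mathcal F$ be admissible with $\rho(\mathcal F)\ge\rho$. Suppose that*
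$$N\ge N_0,\qquad m_i\ge2n_i\ \text{ for all }i,\qquad \prod_{i=1}^d\big(1+\max_x|E_i(x,x)|\big)\le2. \tag{5}$$
*Then every $C$-estimator for $\mu_0$-bounded signals reads at least*
$$\frac{\gamma}{\delta(\mathcal F)\sqrt{\log(2M)}}$$
*entries, and every nonadaptive one reads at least $\gamma/\delta(\mathcal F)$ entries.*

The proof uses two Gaussian signals with different residual energies and nearly equal covariances.

**Lemma 4.** *Let $\mathcal F$ be admissible with $\rho(\mathcal F)\ge\rho>1$, and assume the last two conditions in (5). Put $r_0=1/\rho$ and $r_1=1$. There are centered Gaussian tensors $Z^0,Z^1$ such that*

(a) *every entry has variance at most $2$;*

(b) *the two covariance matrices differ entrywise by at most $2\delta(\mathcal F)$;*

(c) *$\mathbb E\big(\sqrt{\mathcal E(Z^a)}-\sqrt{r_a}\big)^2\le2/N$ for $a=0,1$.*

**Lemma 5.** *Let $Z^0,Z^1$ be centered Gaussian vectors in $\mathbb R^M$ whose covariances differ entrywise by at most $\delta$. Let $\xi$ be an independent standard Gaussian vector, and let $\sigma>0$. If a test reads at most $q$ entries of $Z^a+\sigma\xi$, then its acceptance probabilities for $a=0$ and $a=1$ differ by at most $q\delta\sqrt{\log(2M)}/\sigma^2$. For a nonadaptive test they differ by at most $q\delta/\sigma^2$.*

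*Proof of Theorem 2.* Since $C<\rho$, we can choose $\sigma>0$ with
$$15\sigma\le\tfrac12\rho^{-1/2},\qquad 1-15\sigma>\sqrt C\,(\rho^{-1/2}+15\sigma).$$
Put $N_0=2/\sigma^2$, $\mu_0=4\rho/\sigma^2$ and $\tau=(\rho^{-1/2}+15\sigma)^2$. Let $Y^a=\operatorname{clip}(Z^a+\sigma\xi)$, where clipping moves each entry to the nearest point of $[-1/\sigma,1/\sigma]$.

Clipping is 1-Lipschitz, so
$$\|Y^a-Z^a\|\le\sigma\|\xi\|+\|\operatorname{clip}(Z^a)-Z^a\|.$$
We have $|\operatorname{clip}(t)-t|\le\sigma t^2/4$, and the entries of $Z^a$ have fourth moments at most $12$. Hence each term on the right has second moment at most $\sigma^2$. Moreover, $\sqrt{\mathcal E}$ is a seminorm bounded by $\|\cdot\|$. Lemma 4(c) and Minkowski's inequality now give
$$\mathbb E\big(\sqrt{\mathcal E(Y^a)}-\sqrt{r_a}\big)^2\le9\sigma^2 .$$
Therefore $|\sqrt{\mathcal E(Y^a)}-\sqrt{r_a}|\le15\sigma$ with probability at least $24/25$. On this event $\mathcal E(Y^a)\ge1/(4\rho)$, so $Y^a$ is $\mu_0$-bounded. On the respective events we also have $\mathcal E(Y^0)\le\tau$ and $\mathcal E(Y^1)>C\tau$.

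Given a $C$-estimator, accept when $\widehat{\mathcal E}>C\tau$. The acceptance probabilities on $Y^1$ and $Y^0$ differ by at least $2\cdot\frac{24}{25}\cdot\frac23-1>\frac14$. Each entry of $Y^a$ is a function of the same entry of $Z^a+\sigma\xi$. Lemmas 4(b) and 5 therefore give both bounds, with $\gamma=\sigma^2/8$. ∎

*Remark.* The same bounds hold for the class of signals whose residual has coherence at most $24\rho\log(200M)$. To see this, omit the clipping. The residual entries are then centered Gaussians of variance at most $3$, so their squares are all at most $6\log(200M)$ with probability at least $0.99$. The difference of acceptance probabilities is still at least $2\cdot0.95\cdot\frac23-1>\frac14$.

## IV. Analysis and Examples

We first give explicit subspaces for Theorem 2. Let $n_i$ be a power of two, and let $H_i$ be the symmetric orthogonal Hadamard matrix with entries $\pm n_i^{-1/2}$. Take
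$$\mathcal A_i=\{(v,H_iv):v\in\mathbb R^{n_i}\},\qquad\text{so that}\qquad E_i=\begin{pmatrix}0&H_i\\H_i&0\end{pmatrix}. \tag{6}$$
The diagonal of $E_i$ vanishes, so the coherence is one and the last two conditions of (5) hold. Also, $E_S(x,y)\ne0$ only if $S$ is exactly the set of modes in which $x$ and $y$ differ. Hence
$$\delta(\mathcal F)=\max_{\emptyset\ne S\notin\mathcal F}n_S^{-1/2}. \tag{7}$$
Repeating every index equally often preserves energies and coherences, so the example extends to $m_i\gg n_i$.

The additive term in Theorem 1(a) is also necessary.

**Lemma 6.** *For every $n,d$ and $C$, there is a KS subspace with $n_{\max}=n$ and factors of coherence one for which every $C$-estimator for $1$-flat signals reads more than $n$ entries.*

For matrices, apply Theorem 1(a) to $\mathcal E=\theta_{\{1\}}+\theta_{\{2\}}-\theta_{\{1,2\}}$. For $0<\varepsilon\le1$, this gives a $(1+\varepsilon)$-estimator for $\mu$-flat signals that reads $O(\mu^2\varepsilon^{-2}(n_1+n_2))$ entries. By Lemma 6, the dependence on the dimensions is optimal.

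For general $d$, let $q^*$ be the least number of entries that suffices for a $C$-estimator for $\mu$-flat signals, in the worst case over KS subspaces of order $d$ with all $n_i\le n$. Define $q^*_{\rm na}$ in the same way for nonadaptive estimators, and $q^*_{\rm na,b}$ for nonadaptive estimators and $\mu$-bounded signals.

**Corollary 1.** *Fix $2\le k\le d$ and $\rho_k<C<\rho_{k-1}$. Fix $\mu$ sufficiently large in terms of $d$ and $C$. As $n\to\infty$,*
$$\frac{n^{k/2}}{\sqrt{\log n}}\lesssim q^*\lesssim n^{k/2},\qquad n^{k/2}\lesssim q^*_{\rm na}\lesssim n^{(k+1)/2},\qquad q^*_{\rm na,b}=\Theta(n^{k/2}).$$
*Moreover, $q^*=\Theta(n)$ for every fixed $C>\rho_2$ and $\mu\ge1$. The constants depend only on $d$, $C$ and $\mu$.*

*Proof.* For the upper bounds, use Theorem 1 with optimal coefficients on $\mathcal F_k$ and $\Lambda=n^k$. For the lower bounds, let $\tilde n$ be the largest power of two not exceeding $n$. Apply Theorem 2 to (6) with dimensions $\tilde n$ and $\mathcal F=\mathcal F_{k-1}$. By (7), $\delta(\mathcal F)=\tilde n^{-k/2}$. The last assertion follows from Theorem 1(a) with $k=2$ and from Lemma 6. ∎

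For example, take $d=4$. The polynomial $t(5-t)/4$ shows that $\rho_2\le3/2$. Every polynomial of degree at most two with $p(0)=0$ satisfies $6p(2)=8p(1)+p(4)$, so $\rho_2=3/2$. With Lemma 1(a), this gives the following table.

| Approximation factor | $q^*$, up to a factor $O(\sqrt{\log n})$ |
|---|---|
| $C>3/2$ | $n$ |
| $8/7<C<3/2$ | $n^{3/2}$ |
| $1<C<8/7$ | $n^2$ |

Sampling a full block, as in [1], takes at least $n^4$ entries in each case.

The bounds also determine the growth of the exponent with the order.

**Corollary 2.** *Fix $C>1$, and fix $\mu$ sufficiently large in terms of $C$ alone. There are constants $a_1,a_2>0$ such that, for all $n,d\ge2$,*
$$n^{a_1\sqrt d}\le q^*\le q^*_{\rm na}\le n^{a_2\sqrt d}.$$

*Proof.* Apply Lemma 1(c) with $\beta=(C-1)/(2C+2)$, so that $\rho<C$ and $k=O(\sqrt d)$. Theorem 1(b) gives $q^*_{\rm na}=O(294^kn^{(k+1)/2})$, which proves the upper bound.

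For the lower bound, first let $d$ be large in terms of $C$, and put $k=\lfloor\sqrt{d/(2C+1)}\rfloor$. Lemma 1(b) gives $\rho_k\ge2C$. Apply Theorem 2 with $\rho=2C$ and $\mathcal F=\mathcal F_k$ to the subspaces (6) of dimension $\tilde n$. We have $\tilde n\ge\sqrt n$ and $N\ge2^d\ge N_0$. Hence
$$q^*\ge\frac{\gamma\,n^{(k+1)/4}}{\sqrt{3d\log n}}\ge n^{(k+1)/8}$$
for all $n\ge2$, once $d\ge d_0(C)$. For $d<d_0(C)$, use Lemma 6. ∎

The exponents in Corollary 1 also occur for typical subspaces. Fix $d,k,C,\mu$ as in its first assertion. Let each $\mathcal A_i$ be the range of an $m\times n$ standard Gaussian matrix, where $2n\le m\le n^{O(1)}$. Apply (A4) of Appendix A to the $m$ coordinate vectors and to their normalized pairwise sums and differences, which are $m^2$ vectors in all. For large $n$, a union bound and polarization show that all entries of all $E_i$ have magnitude at most $6\sqrt{(\log m)/n}$, with probability at least $1-2d/m$.

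On this event (5) holds, and $\delta(\mathcal F_{k-1})\le2^d(36(\log m)/n)^{k/2}$. By Theorem 2, every $C$-estimator for such a subspace reads $\Omega(n^{k/2}/(\log n)^{(k+1)/2})$ entries. By Theorem 1, $O(n^{k/2})$ entries suffice.

## V. Matched Subspace Detection

Consider first the noiseless hypotheses $\mathcal H_0:Y\in\mathcal D$ and $\mathcal H_1:Y\notin\mathcal D$, for $\mu$-flat $Y$. For each $i$, draw $r$ independent blocks for $S=\{i\}$ and read them completely. Decide $\mathcal H_1$ if some block has $\vartheta>0$. This test has no false alarms.

Under $\mathcal H_1$, we have $\lambda_{\{i\}}\vartheta\le2\mu\mathcal E(Y)$. Lemma 2 therefore gives $\mathbb P[\vartheta>0]\ge\theta_{\{i\}}/(2\mu\mathcal E(Y))$. Since $\sum_i\theta_{\{i\}}\ge\mathcal E(Y)$, the probability of a miss is at most $e^{-r/(2\mu)}$. Exact membership can thus be tested with $O(\mu dn)$ entries.

Now allow $Y$ to include noise or model mismatch, with a tolerance $\tau>0$. For $\mu$-flat $Y$, the hypotheses become
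$$\mathcal H_0:\mathcal E(Y)\le\tau,\qquad\mathcal H_1:\mathcal E(Y)>C\tau .$$
Comparing a $C$-estimator with $C\tau$ gives a test whose error probabilities are at most $1/3$. Conversely, the proofs of Theorem 2 and Lemma 6 use only such a test, and scaling makes $\tau$ arbitrary. Corollaries 1 and 2 therefore hold for this detection problem as well. For fixed $C>1$ and large fixed $\mu$, tolerating mismatch raises the worst-case cost from $O(dn)$ to $n^{\Theta(\sqrt d)}$.

## VI. Conclusion

For flat signals and chosen entries, the Kronecker structure reduces the cost of constant-factor energy estimation from the $n^d$ entries of block sampling to $n^{\Theta(\sqrt d)}$. No sampling scheme does better in the worst case. For fixed order, the adaptive exponent changes at the ratios of approximate inclusion–exclusion.

We leave open the exponent at the jumps $C=\rho_k$, the factor $\sqrt{\log n}$ in $q^*$, the factor $\sqrt n$ in $q^*_{\rm na}$, and the optimal dependence on $\mu$.

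## Appendix A: Standard Identities and Inequalities

**(A1) Cauchy–Binet formula** (see [12]). For $B\in\mathbb R^{m\times r}$ and $r\le\ell\le m$,
$$\sum_{|\Omega|=\ell}\det(B_\Omega^TB_\Omega)=\binom{m-r}{\ell-r}\det(B^TB).$$

**(A2) Markov's polynomial inequality** (see [19]). If a polynomial $p$ of degree at most $k$ maps $[0,d]$ into an interval of length $L$, then $|p'|\le k^2L/d$ on $[0,d]$.

**(A3) Gaussian interpolation** (see [17]). Let $Z^0,Z^1$ be independent centered Gaussian vectors with covariances $\Gamma^0,\Gamma^1$. Put $\Delta=\Gamma^1-\Gamma^0$ and $Z^t=\sqrt{1-t}\,Z^0+\sqrt t\,Z^1$. If $\Phi$ is smooth with bounded derivatives, then
$$\mathbb E\Phi(Z^1)-\mathbb E\Phi(Z^0)=\int_0^1\mathbb E\Big[\frac12\sum_{x,y}\Delta_{xy}\,\partial_x\partial_y\Phi(Z^t)\Big]dt .$$

**(A4) Random projections** [20]. Let $U$ project onto a uniformly random $n$-dimensional subspace of $\mathbb R^m$. If $u^Tu=1$ and $0<t<1$, then
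$$\mathbb P\big[\,|(m/n)u^TUu-1|>t\,\big]\le2e^{-nt^2/12}.$$

## Appendix B: Inclusion–Exclusion Ratios

*Proof of Lemma 1.* (a) The values of $\rho_1$ and $\rho_d$ are immediate from (4). Values $p(0),\dots,p(d)$ come from a polynomial of degree less than $d$ exactly when $\sum_t(-1)^t\binom dtp(t)=0$. Under (4), this forces $2^{d-1}\le(2^{d-1}-1)\rho$. Equality is attained by taking $p=1$ at odd $t$ and $p=\rho$ at positive even $t$.

(b) We may assume $k^2\le d$. Let $p$ satisfy (4), and put $D=\max_{[0,d]}|p'|$. Then $D\ge1$, and $p$ maps $[0,d]$ into $[-D/2,\rho+D/2]$. By (A2), $D\le k^2(\rho+D)/d$. Hence $\rho\ge D(d/k^2-1)\ge d/k^2-1$.

(c) Let $\mathsf T_k$ be the Chebyshev polynomial and put $z(t)=1+(1-t)/d$. Then $|\mathsf T_k(z(t))|\le1$ on $[1,d]$, while $\mathsf T_k(z(0))\ge1+k^2/d\ge1/\beta$. Thus
$$p(t)=\frac1{1-\beta}\Big(1-\frac{\mathsf T_k(z(t))}{\mathsf T_k(z(0))}\Big)$$
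satisfies (4) with the stated $\rho$.

Substitute $t=x_1+\dots+x_d$, reduce using $x_i^2=x_i$, and let $c_S$ be the coefficient of $\prod_{i\in S}x_i$. The sum of absolute coefficients is submultiplicative and does not increase under reduction. It is at most $3$ for $z$. The recurrence $\mathsf T_{j+1}=2z\mathsf T_j-\mathsf T_{j-1}$ then bounds it by $7^j$ for $\mathsf T_j(z)$. Hence $|c|_1\le7^k/(1-\beta)\le2\cdot7^k$. ∎

## Appendix C: Signal Residual Energy

*Proof of Lemma 2.* The identity for one mode is known [13, Lemma 2.5], and we include its proof. Drop the index $i$. For $y\in\mathbb R^m$ and $B=[A\ \ y]$,
$$\det(B_\Omega^TB_\Omega)=\det(A_\Omega^TA_\Omega)\,y_\Omega^T\widehat Qy_\Omega,\qquad\det(B^TB)=y^TQy .$$
Both sides of the first identity vanish if $A_\Omega$ is rank deficient. Applying (A1) to $B$ and to $A$ gives
$$\mathbb E\,y_\Omega^T\widehat Qy_\Omega=\frac{\ell-n}{m-n}\,y^TQy .$$
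Thus $\widehat Q$, padded with zeros to size $m\times m$, has expectation $\frac{\ell-n}{m-n}Q$.

Now $\vartheta$ is a quadratic form in $Y$ whose matrix is a Kronecker product of independent factors. For $i\in S$, the factor is the padded matrix $\widehat Q_i/\ell_i$. For $i\notin S$, it is the projection onto a uniform coordinate, with mean $I/m_i$. Taking expectations gives $\mathbb E\vartheta=\theta_S/\lambda_S$. Each factor of $\lambda_S$ equals $1$ if $\ell_i=m_i$, and equals $2(m_i-n_i)/m_i\le2$ otherwise. ∎

*Proof of Lemma 3.* Number the modes in $S$ as $1,\dots,s$. The mode-$i$ fibers of $X$ lie in $\mathcal A_i$, so $\widehat Q_i$ annihilates the block of $X$. Consequently,
$$\text{every mode-}i\text{ fiber of }\widehat Q_iW\text{ has norm at most }b. \tag{8}$$
Such a fiber is computed by reading the corresponding $\ell_i$ entries of $W$.

(a) If $s=1$, read the whole block. Otherwise assume $\ell_1\ge\ell_2$. Write positions as $(u,j,z)$, where $u\in[\ell_1]$, $j\in[\ell_2]$, $z\in[L]$ and $L=K/(\ell_1\ell_2)$. Put
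$$g=\widehat Q_1W,\qquad h=\widehat Q_2W,\qquad P=\widehat Q_3\cdots\widehat Q_s .$$
The projection $P$ acts on the index $z$, and it is the identity if $s=2$. Since the projections commute, $\vartheta=\langle g,Ph\rangle$. Let $p_i=\lceil\sqrt K/\ell_i\rceil$ for $i=1,2$. Then $p_1\le L$ and $p_1p_2\ge L$.

In the first round, choose $j$ uniformly and choose a uniform $p_1$-subset $J\subseteq[L]$. Compute the fibers $g(\cdot,j,z)$ for $z\in J$. Form the $\ell_1\times L$ arrays
$$\tilde g(u,z)=\frac L{p_1}\,g(u,j,z)\,\mathbf 1_{z\in J},\qquad G=P\tilde g .$$
By (8), $\|G\|^2\le\|\tilde g\|^2\le Lb^2/p_1$. If $G=0$, output $0$.

In the second round, draw $p_2$ independent positions $(u,z)$ with probabilities proportional to $G(u,z)^2$. At each position compute $h(u,j,z)$ from one mode-2 fiber. Output the average of the values $\|G\|^2h(u,j,z)/G(u,z)$.

Write $h_j=h(\cdot,j,\cdot)$. Given the first round, the output has variance at most $\|G\|^2\|h_j\|^2/p_2\le b^2\|h_j\|^2$. The expectation of this bound is $b^2\|h\|^2\le b^4$. The conditional mean is
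$$\langle G,h_j\rangle=\frac1{p_1}\sum_{z\in J}\big\langle g(\cdot,j,z),(Ph)(\cdot,j,z)\big\rangle .$$
Its expectation is $\vartheta$. By Jensen's inequality, Cauchy–Schwarz and (8), its second moment is at most $b^2\|Ph\|^2\le b^4$. The output therefore has second moment at most $2b^4$. The number of entries read is at most $p_1\ell_1+p_2\ell_2\le2\sqrt K+4n_{\max}$.

(b) Now put $L=K/\ell_1$. Let $g_z$, $z\in[L]$, be the mode-1 fibers of $g=\widehat Q_1W$, and regard $P=\widehat Q_2\cdots\widehat Q_s$ as an $L\times L$ matrix. Define $\phi(z,z')=LP_{zz'}\langle g_z,g_{z'}\rangle$. For independent uniform $z,z'$,
$$\mathbb E\phi=\vartheta\le b^2,\qquad\mathbb E\phi^2\le b^4\operatorname{tr}P\le Lb^4 .$$
Also $\mathbb E[\phi\mid z]=\langle g_z,(Pg)_z\rangle$, which has second moment at most $b^2\|Pg\|^2\le b^4$.

Draw two independent lists of $p=\lceil\sqrt L\rceil$ independent uniform indices. Average $\phi$ over the $p^2$ pairs that take one index from each list. The product of two distinct terms has expectation at most $b^4$, whether they share one draw or none. The average thus has second moment at most $b^4+Lb^4/p^2\le2b^4$. It uses at most $2p\ell_1\le4\sqrt{2Kn_{\max}}$ entries.

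(c) Repeat the argument for (b) with the single entries of $W$ in place of the $g_z$, with $L=K$, and with $P=\widehat Q_1\cdots\widehat Q_s$. ∎

## Appendix D: Indistinguishable Signals

*Proof of Lemma 4.* The linear program (2) is feasible and bounded. By duality, there are $u_T,v_T\ge0$, indexed by nonempty sets, such that
$$\sum_Tu_T=\rho(\mathcal F),\qquad\sum_Tv_T=1,\qquad\sum_{T\supseteq S}u_T=\sum_{T\supseteq S}v_T\quad(S\in\mathcal F).$$
Put $\pi^1=u/\rho(\mathcal F)$. Complete $v/\rho(\mathcal F)$ to a probability vector by adding mass at $\emptyset$. Mix this vector with $\pi^1$ so that its nonempty mass becomes $1/\rho$, and call the result $\pi^0$. Then
$$\sum_{T\ne\emptyset}\pi^a_T=r_a,\qquad\sum_{T\supseteq S}\pi^0_T=\sum_{T\supseteq S}\pi^1_T\quad(S\in\mathcal F\cup\{\emptyset\}). \tag{9}$$

Let $N_T=\operatorname{rank}\Pi_T$. Since $m_i\ge2n_i$, we have $N_T\ge N$. For a standard Gaussian tensor $\zeta$, define
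$$Z^a=\sum_T\sqrt{M\pi_T^a/N_T}\;\Pi_T\zeta .$$
Then $\mathcal E(Z^a)=\sum_{T\ne\emptyset}\pi_T^a\chi^2_{N_T}/N_T$, with independent chi-squared variables. Its mean is $r_a$ and its variance is at most $2r_a^2/N$. The inequality $|\sqrt x-\sqrt r|\le|x-r|/\sqrt r$ gives (c).

Put $\alpha_i=n_i/(m_i-n_i)\le1$. We have $\frac{m_i}{n_i}U_i=I+E_i$ and $\frac{m_i}{m_i-n_i}Q_i=I-\alpha_iE_i$. The covariance of $Z^a$ is therefore
$$\Gamma^a=\sum_T\pi_T^a\prod_{i\in T}(I-\alpha_iE_i)\prod_{i\notin T}(I+E_i).$$
Its diagonal entries are at most $2$ by (5), which proves (a). Expanding the products gives
$$\Gamma^a=\sum_S\widehat\pi^a_SE_S,\qquad\widehat\pi_S^a=\sum_T\pi_T^a\prod_{i\in S}\big(1-(1+\alpha_i)\mathbf 1_{i\in T}\big).$$
The last product has magnitude at most $1$, so $|\widehat\pi_S^a|\le1$. As a function of $T$, that product is a linear combination of the indicators $\mathbf 1_{J\subseteq T}$ with $J\subseteq S$. By (9) and admissibility, $\widehat\pi_S^0=\widehat\pi_S^1$ for $S\in\mathcal F\cup\{\emptyset\}$. These terms cancel in $\Gamma^1-\Gamma^0$, which proves (b). ∎

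*Proof of Lemma 5.* By fixing its random choices and adding queries, we may assume that the test is deterministic and reads exactly $q$ distinct entries, with $1\le q\le M$. We may also assume $\delta>0$. Let $F:\mathbb R^M\to\{0,1\}$ be its decision, and put $\Phi(z)=\mathbb EF(z+\sigma\xi)$. This function is smooth with bounded derivatives, and
$$\partial_x\partial_y\Phi(z)=\sigma^{-2}\,\mathbb E\big[F(z+\sigma\xi)(\xi_x\xi_y-\mathbf 1_{x=y})\big].$$
Let $\Delta$ be the difference of the covariances. By (A3), it suffices to bound $\frac12\sum_{x,y}\Delta_{xy}\partial_x\partial_y\Phi(z)$ for every fixed $z$.

Fix $z$. Let $x_1,\dots,x_q$ be the positions read on the input $z+\sigma\xi$, and put $\eta_t=\xi_{x_t}$. Given the earlier answers, $x_t$ is determined and $\eta_t$ is standard Gaussian. Given all the answers, $F$ is determined and the unread coordinates of $\xi$ remain independent standard Gaussians. Every term involving an unread coordinate therefore has mean zero, and
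$$\frac12\sum_{x,y}\Delta_{xy}\,\partial_x\partial_y\Phi(z)=\sigma^{-2}\,\mathbb E[FV], \tag{10}$$
where
$$V=\sum_{t=1}^q\Big(f_t(x_t)\eta_t+\tfrac12\Delta_{x_tx_t}(\eta_t^2-1)\Big),\qquad f_t(x)=\sum_{s<t}\Delta_{x_sx}\eta_s .$$
The summands of $V$ are martingale differences, and $f_1=0$. Hence $\mathbb EV=0$ and
$$\mathbb EV^2\le\sum_{t=2}^q\mathbb Ef_t(x_t)^2+\tfrac12q\delta^2. \tag{11}$$

For fixed $x$ and real $u$, successive conditioning gives $\mathbb Ee^{uf_t(x)}\le e^{u^2q\delta^2/2}$. Averaging over $u\sim\mathcal N(0,1/(2q\delta^2))$ yields
$$\mathbb E\exp\big(f_t(x)^2/(4q\delta^2)\big)\le\sqrt2 .$$
Summing over the $M$ positions and applying Jensen's inequality, we obtain
$$\mathbb E\max_xf_t(x)^2\le4q\delta^2\log(2M).$$
Thus (11) gives $\mathbb EV^2\le4q^2\delta^2\log(2M)$. For a nonadaptive test the positions are fixed, so $\mathbb Ef_t(x_t)^2\le q\delta^2$ and $\mathbb EV^2\le q^2\delta^2$. Finally,
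$$|\mathbb E[FV]|=\big|\mathbb E[(F-\tfrac12)V]\big|\le\tfrac12\sqrt{\mathbb EV^2}.$$
Substitution in (10) proves both claims. ∎

*Proof of Lemma 6.* Let $\mathcal A_1=\mathbf 1^\perp\subset\mathbb R^{n+1}$, and let the other factors be $\operatorname{span}(\mathbf 1)\subset\mathbb R^2$. All factors have coherence one. Let $v$ be a standard Gaussian vector in $\mathcal A_1$, and put
$$y=tv+a\mathbf 1,\qquad Y=y\otimes\mathbf 1\otimes\cdots\otimes\mathbf 1,\qquad a\in\{1,C+1\}.$$
The residual is the constant $a$, so $Y$ is $1$-flat and $\mathcal E(Y)=a^2$. Comparing a $C$-estimator with $C$ gives a test whose acceptance probabilities for the two values of $a$ differ by at least $1/3$.

A test that reads at most $n$ entries sees at most $n$ coordinates of $y$, and we may assume that it sees exactly $n$. Fix its random choices. For each of the $n+1$ coordinate sets $J$ of size $n$, the event that it reads $J$ and accepts depends only on $y_J$. The vector $v_J$ has a nonsingular Gaussian law, so the total variation distance between the two laws of $y_J$ tends to zero as $t\to\infty$. Summing over $J$ shows that the difference of acceptance probabilities tends to zero, uniformly in the random choices. This is a contradiction. ∎
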